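# Learning a surface from two unpaired loops is NP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Can two simple polygons in parallel planes be joined by an embedded band of triangles with no new vertices? Gitlin, O'Rourke and Subramanian showed in 1996 that the answer is sometimes no, but the complexity of the question has remained open. If a teacher specifies which vertex is joined to which, it can be decided in polynomial time. We prove that without this information it is NP-complete. The proof builds a coarse demonstration into the shapes of the polygons: every embedded band must pair their parts in a prescribed way, and the remaining choices encode a Boolean formula.

## 1 Introduction

A surface is often described by a stack of loops. Wang, Givchi and Shafto [11] proposed such descriptions as a way to teach topology. Their teacher presents loops as equally long sequences of points. The learner links corresponding points of consecutive loops by disjoint curves and fills in the patches between them. A demonstration therefore carries two kinds of information, the loops and a pairing between them. In reconstruction from parallel slices, as in medical imaging, only the loops are given.

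We ask what the missing pairing costs a learner who must use flat triangles and no new points. With a pairing, the existence of a surface can be decided in quadratic time [4]. Without one, the problem was known neither to be in P nor to be NP-complete [4, Sec. 1]. We show that it is NP-complete. The idea is to make the loops enforce a demonstration of their own, which fixes the pairing of large pieces and leaves a small choice inside each piece.

Sec. 2 fixes terminology. Sec. 3 reviews earlier work, gives the reduction and proves it correct. Sec. 4 discusses what remains open.

## 2 Preliminaries

Let $P$ and $Q$ be simple closed polygons in $\mathbb R^2$, placed in $\mathbb R^3$ at heights $0$ and $1$. A **tiling** assigns to each edge of either polygon a triangle whose apex is a vertex of the other polygon, so that the triangles form an embedded annulus with boundary $P\cup Q$.

Each triangle is swept out by the segments from its apex to its base. We call these segments **rungs** and write them as pairs $(p,q)\in P\times Q$, saying that $p$ and $q$ are **joined**. The rungs form a circle. As we go around it, $p$ and $q$ take turns traversing edges, and each goes once around its polygon [6, 10]. They go around in the same sense, because the signed area of the horizontal cross-section is continuous and never zero.

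Conversely, an interleaving of the two edge sequences is a tiling exactly when no two distinct rungs meet at a height in $(0,1)$. Solving $(1-t)p+tq=(1-t)p'+tq'$ gives the following criterion.

> $(*)$ Distinct rungs $(p,q)$ and $(p',q')$ meet at a height in $(0,1)$ if and only if $p-p'$ is a positive multiple of $q'-q$.

The **fan** of a vertex $v$ is the set of points of the other polygon joined to $v$. It is a single vertex or a subpath with distinct endpoints. Its endpoints are the apexes of the triangles on the two edges at $v$.

We reduce from **monotone satisfiability**. Each clause has two or three distinct variables and is either positive (no negations) or negative (only negations). This problem is NP-complete: in an instance of Set Splitting with sets of size two or three [7, problem SP4], replace each set by one positive and one negative clause. We write $+1$ for true and $-1$ for false.

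The counterclockwise quarter turn of the plane is denoted by $J$. The **oscillation** of a function is its supremum minus its infimum.

## 3 Unpaired loops and surface reconstruction

### 3.1 Reconstruction with and without a pairing

Keppel [10] and Fuchs, Kedem and Uselton [6] showed how to optimize over interleavings efficiently when self-intersections are ignored. Gitlin, O'Rourke and Subramanian [9] found two polygons with no tiling, with the help of a computer search. Barequet and Steiner [3] gave a smaller example. Biedl et al. [4] studied the case of a prescribed vertex pairing, which is the piecewise linear form of a demonstration in [11], and reduced it to 2-SAT. The nearest hardness result we know of concerns triangulating a single polygon in $\mathbb R^3$, whose vertices are not confined to two planes [2].

A reduction must overcome the fact that a tiling always very nearly exists.

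**Example 3.1** (Geiger [8]). Join all of $P$ to the rightmost vertex of $Q$, and all of $Q$ to the leftmost vertex of $P$, assuming these vertices are unique. By $(*)$, the only defect is that one rung occurs twice. Two extra vertices repair it. This construction ignores any structure placed inside the polygons.

**Theorem 3.2.** *Deciding whether two simple polygons with rational vertices have a tiling is NP-complete.*

Our construction has three parts. Two families of thin fins encode the formula. A spiral forces every tiling either to pair the polygons as intended or to resemble Example 3.1. Guarded spikes exclude the second possibility.

Spirals also occur in the example of [9] and in lower bounds for morphing [1]. The arrangement of the fins is adapted from Chazelle's polyhedron [5], and rests on the following configuration.

**Example 3.3.** For $a,b$ near $1$, the rungs $((a,0),(a,2/a))$ and $((0,b),(2/b,b))$ always meet, because
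$$(a,2/a)-(2/b,b)=\frac{2-ab}{ab}\,\bigl((0,b)-(a,0)\bigr).$$
They belong to the two rulings of a hyperbolic paraboloid. Small perturbations will select which pairs collide.

### 3.2 Two loops from a formula

Let $\Phi$ have variables $1,\dots,n$ and clauses $C_1,\dots,C_m$, with $m\ge1$, of which exactly the first $m_0$ are negative. Put
$$r=m+n+24,\qquad \eta=c/r,\qquad D=Cr.$$
Here $c>0$ is a sufficiently small absolute rational constant and $C$ is a sufficiently large absolute integer. Constants in $O(\cdot)$ are absolute and independent of $c$ and $C$.

**Tips and feet.** Write $[s,t]=(4s-5,4t-5)$, and set
$$a_i=1-i\eta,\qquad b_j=1+(m_0-j+\tfrac12)\eta .$$
Variable $i$ has a *tip* $X_i$ and two *feet* $x_i^\sigma$, for $\sigma=\pm1$. Clause $C_j$ has a tip $Y_j$ and one foot $y_j^h$ for each of its variables $h$:
$$X_i=\Bigl[a_i,\frac2{a_i}\Bigr],\qquad x_i^\sigma=\Bigl[a_i+\sigma\eta^6,\,-\frac{\sigma\eta^6}{a_i}\Bigr],$$
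$$Y_j=\Bigl[\frac{\eta^4}{2b_j},\,b_j\Bigr],\qquad
y_j^h=\Bigl[\frac2{b_j}+\eta^4\Bigl(\frac1{2b_j}-\frac2{a_hb_j^2}\Bigr),\ b_j+\frac{\eta^4}{a_h^2b_j}\Bigr].$$
These points lie within $O(c)$ of $(-1,3)$, $(-1,-5)$, $(-5,-1)$ and $(3,-1)$, respectively. Order the feet of a variable by decreasing first coordinate, and the feet of a clause by decreasing second coordinate.

**Strands and bridges.** For $1\le l\le 2r$ let $\rho_l=\frac14+\frac l{8r}$. *Strand* $l$ is the inward spiral with vertices
$$2^{-k}J^k(-\rho_l,0),\qquad k=0,\dots,K_l .$$
Here $K_1=K_{2r-2}=K_{2r-1}=3D$, $K_{2r}=3D+4$, and $K_l=D$ otherwise.

For $1\le s\le r$, *bridge* $s$ is the segment between the inner ends of strands $2s$ and $2s+1$, with strand numbers taken modulo $2r$. Each bridge lies on a coordinate half-axis. We call bridges $r-1$ and $r$ *deep*.

**Stalks and caps.** Each strand continues from its outer end $(-\rho_l,0)$ along a path called its *stalk*. The ends of stalks $2s-1$ and $2s$ are connected by a *cap*, which differs between $P$ and $Q$. These two strands, their stalks and the cap form **petal** $s$. There are three kinds of petals.

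1. *Clause petals, $s=j\le m$.* Stalk $l$ visits $(1+l\eta)(0,4)$ and ends at the first foot of $C_j$ if $l$ is odd, and at the last foot if $l$ is even. The $Q$-cap visits all feet of $C_j$ in order. The $P$-cap has the single intermediate vertex $Y_j$.

2. *Variable petals, $s=m+i$.* Stalk $l$ visits $(1+l\eta)(0,8)$, $(1+l\eta)(8,0)$ and $(1+l\eta)(8,-16)$. It ends at the first foot of variable $i$ if $l$ is odd, and at the second if $l$ is even. The $P$-cap is one edge. The $Q$-cap has the single intermediate vertex $X_i$.

3. *The last 24 petals.* For $1\le d\le48$, stalk $2(m+n)+d$ visits $J^{-k}(0,100+d)$ for $k=0,\dots,4-\lceil d/12\rceil$. Thus six petals end on each half-axis $J^{-k}(\{0\}\times\mathbb R_+)$, $k=0,1,2,3$.

To cap the last 24 petals, let $u=(1,1+\theta)$ and $w=(1,2+\theta)$. The parameters $\theta$ and $L$ are chosen below. A *spike* with vector $z$ between stalk ends $e,e'$ is the path $e,\ e+z,\ e'$. On half-axis $k$:

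- The inner three petals have straight $Q$-caps. Their $P$-caps are spikes with vectors $LJ^{-k}u,\ 2LJ^{-k}u,\ LJ^{-k}u$.
- The outer three petals have straight $P$-caps. Their $Q$-caps are spikes with vectors $LJ^{-k}w,\ 2LJ^{-k}w,\ LJ^{-k}w$.

In each triple we call the middle spike *long* and the other two its *guards*. Each polygon now runs through petal $1$, bridge $1$, petal $2$, and so on up to bridge $r$.

**Choice of $\theta$ and $L$.** Call a vertex *near* if it is not the tip of a spike. Near vertices have norm at most $148$ and do not depend on $\theta$ or $L$. Choose a rational $\theta\in(0,1/100)$ so that no line through two near vertices is parallel or perpendicular to $u$ or $w$. Each line excludes at most four values, so this takes polynomial time.

A difference of two vertices of $Q$ has the form $z+Lz'$, where $z$ is a difference of near vertices. In the orthogonal basis $w,Jw$, the vector $z'$ is zero or has slope $0$, $\infty$, $\pm1$, $\pm2$ or $\pm\frac12$. In that basis the vectors $J^ku$ have slopes close to $-\frac13$ or $3$. The same holds with the polygons exchanged, with slopes close to $\frac13$ or $-3$. We can therefore compute a rational $\gamma\in(0,1)$ of polynomial bit length such that, for all $L\ge C$:

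> $(**)$ Every line through two vertices of one polygon makes an angle of at least $\gamma$ with every spike vector of the other.

Fix $L=\lceil C/\gamma\rceil$. The polygons have $O(rD)$ vertices and are computable in polynomial time.

The polygons share all edges outside the caps. The **site** of a petal is the convex hull of its two caps.

**Proposition 3.4.**

(a) *The shared edges form disjoint simple paths, which meet each site only at the endpoints of its caps.*

(b) *Two sites are disjoint unless one belongs to a variable and the other to a clause. In that case they meet only within $O(c)$ of $(-1,-1)$. No site contains the origin.*

(c) *For each petal, some linear function increases strictly along both caps.*

(d) *$P$ and $Q$ are simple, and the order of the petals is counterclockwise on both.*

*Proof.* The strand edges in a given quadrant are distinct dilates of one segment, and each bridge connects consecutive vertices on a half-axis. All of these lie in the disk of radius $1/2$.

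The first edges of the stalks lie in $[-\frac12,0]\times[0,\infty)$, outside the strands, and their endpoints occur in the same order on both half-axes. The remaining edges of the last 48 stalks lie on the disjoint curves $|x|+|y|=100+d$. The spikes lie in disjoint half-strips, each outside the stalks that continue through its quadrant.

Everything else lies within $O(c)$ of one of the paths
$$(0,4),\,(3,-1),\,(-5,-1)\qquad\text{and}\qquad(0,8),\,(8,0),\,(8,-16),\,(-1,-5),\,(-1,3).$$
These paths meet only at $(-1,-1)$. Sites of the same kind lie within $O(\eta^4)$ of parallel lines at least $4\eta$ apart. This proves (b). The parts of the variable stalks from near $(0,8)$ to near $(8,-16)$ are disjoint dilates.

For (a), it remains to compare the last edges of stalks with each other and with sites of the same kind. Order all feet of one kind petal by petal. For small $c$, the following directions are accurate to within $1^\circ$.

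| Direction | Variables | Clauses |
|---|---|---|
| last edge of a stalk | $129^\circ$ | $301^\circ$ |
| from the start of a last edge to the start of a later one | $297^\circ$ | $90^\circ$ |
| from a foot to a later foot | $135^\circ$ or $180^\circ$ | $315^\circ$ or $333^\circ$ |
| from a foot to its tip | $90^\circ$ | $180^\circ$ |

Both endpoints of a later last edge lie strictly to the left of an earlier one, so these edges are disjoint.

A site is the union of the segments from its tip to the points $g$ in the convex hull of its feet. Suppose the stalk edge ending at a foot $f$ meets such a segment. Then $f-g$ is a nonnegative combination of directions from the first and fourth rows. But $f$ is the first or last foot of this site, or a foot of another site. Hence $f-g$ or $g-f$ lies in the cone spanned by the third row. These cones meet only at $0$, so the intersection point is $f=g$. This proves (a).

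For (c), take a nonzero linear function that is constant on the line through the tip and the midpoint of the cap's endpoints, with the appropriate sign. For a clause, the table shows that it also increases along the feet.

The $P$-caps of variables and the $Q$-caps of clauses are far from $(-1,-1)$, so (a)–(c) imply that both polygons are simple. The polar angle returns to the same value between the outer ends of the two strands of a petal. Its total change is therefore $(K_{2r}-K_1)\pi/2=2\pi$. This proves (d). $\Box$

**Proposition 3.5.** *The determinant $\det(X_i-y_j^h,\ Y_j-x_i^\sigma)$ is positive if $h=i$ and the value $\sigma$ makes the literal of variable $i$ in $C_j$ false. Otherwise it is negative.*

*Proof.* Work in the bracket coordinates, which divides the determinant by $16$. Write $a=a_i$ and $b=b_j$. Let $\delta x,\delta Y,\delta y$ be the displacements of $x_i^\sigma,Y_j,y_j^h$ from the corresponding points in Example 3.3, and put
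$$\lambda(z)=\det(z,(-a,b))=bz_1+az_2 .$$
By bilinearity, $ab$ times the determinant equals
$$(2-ab)\lambda(\delta x)-(2-ab)\lambda(\delta Y)-ab\,\lambda(\delta y)+O(\eta^8).$$
The definitions give
$$\lambda(\delta x)=\sigma\eta^6(b-1),\qquad \lambda(\delta Y)=\frac{\eta^4}2,\qquad ab\,\lambda(\delta y)=\eta^4\Bigl(\frac{ab}2-\frac{2a}{a_h}+\frac{a^2}{a_h^2}\Bigr).$$
So the expression is
$$\sigma\eta^6(2-ab)(b-1)-\eta^4(1-a/a_h)^2+O(\eta^8).$$
If $h\ne i$, the second term is at most $-\eta^6$ and the first is $O(c\eta^6)$. If $h=i$, the second term vanishes, and the first dominates the error because $|b-1|\ge\eta/2$. Its sign is that of $\sigma(b-1)$, and $b>1$ exactly for negative clauses. $\Box$

### 3.3 A tiling from an assignment

**Proposition 3.6.** *If $\Phi$ is satisfiable, then $P$ and $Q$ have a tiling.*

*Proof.* Let $(\sigma_i)$ satisfy $\Phi$. Over each shared edge use the vertical rectangle, split along a diagonal. Interleave the caps as follows.

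- For variable $i$, follow the $P$-cap to $x=x_i^{\sigma_i}$, traverse the whole $Q$-cap, and finish the $P$-cap.
- For clause $C_j$, choose a variable $h$ that satisfies it. Follow the $Q$-cap to $y=y_j^h$, traverse the whole $P$-cap, and finish the $Q$-cap.
- For the other petals, use any interleaving.

At each intermediate height, a pair of caps contributes a path inside its site, which is simple by Proposition 3.4(c). By parts (a) and (b), the only possible collision is between rungs $(x,q)$ and $(p,y)$, with $q$ on the $Q$-cap of a variable $i$ and $p$ on the $P$-cap of a clause $C_j$.

Put $A=X_i-y$ and $B=Y_j-x$. Both are close to $(-4,4)$, and $\det(A,B)<0$ by Proposition 3.5. Consider $\det(q-y,A+B)$ as a function of $q$. It is negative at $q=X_i$. It is also negative at both ends of the cap, where $q-y$ is close to $(-4,-4)$. Hence it is negative on the whole cap.

In the same way, $\det(p-x,A+B)$ is positive at $p=Y_j$ and at both ends of that cap, where $p-x$ is close to $(4,4)$. So $p-x$ is never a positive multiple of $q-y$, and $(*)$ excludes the collision. $\Box$

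### 3.4 A pairing from a tiling

Now fix an arbitrary tiling of $P$ and $Q$. Give the $k$th vertex of each strand the **level** $\min(k,3D)$, give stalks and caps level $0$, and interpolate linearly along edges. We denote the level by $\ell$. Deep bridges have level $3D$ and the other bridges have level $D$. On strands and bridges, $|p|=2^{-\ell(p)+O(1)}$.

Call a fan **large** if it contains 14 consecutive edges of a strand. On a fan that is not large and contains a point of level at least $D$, the level has oscillation $O(1)$.

**Proposition 3.7.** *If the fan of $v$ is large, then the points of the other polygon that are joined to something other than $v$ have level less than $10$ and lie in a single petal.*

*Proof.* Say $v\in Q$. Suppose the fan contains the eight edges of a strand from vertex $k$ to vertex $k+8$. Closing this path with a radial segment gives a curve that winds twice around the closed disk of radius $2^{-k-11}$ about the origin and avoids that disk. The disk contains every point $p'$ of level at least $k+10$.

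Seen from such a point $p'$, the radial segment subtends less than $\pi$, so the eight edges sweep out more than $2\pi$. Every ray from $p'$ therefore meets the fan. If $p'$ were joined to some $q'\ne v$, the ray in direction $q'-v$ would give a rung $(p,v)$ colliding with $(p',q')$, by $(*)$. Thus every point of level at least $k+10$ is joined only to $v$.

Apply this to the outermost eight of the 14 edges. Since $k+14\le3D+4$, the fan contains both deep bridges. Being connected, it contains an entire strand, so we may apply the argument again with $k=0$.

Finally, the points joined to something other than $v$ form a connected set. This set avoids all bridges, so it lies in one petal. $\Box$

The next statement rules out tilings that resemble Example 3.1.

**Proposition 3.8.** *$P$ and $Q$ cannot both contain a large fan.*

*Proof.* Suppose $R\subset P$ is the large fan of $b\in Q$, and $R'\subset Q$ is the large fan of $a\in P$. By $(*)$, no direction from $a$ to a point of $R\setminus\{a\}$ is also a direction from $b$ to a point of $R'\setminus\{b\}$.

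The vertex $a$ is joined to points other than $b$, so it is an endpoint of $R$ or lies outside $R$. Hence $R\setminus\{a\}$ is connected. If $a$ is interior to the convex hull of $R$, the directions from $a$ to this set form an arc longer than $\pi$. The same holds for $b$ and $R'$. Two such arcs would intersect, so by symmetry we may assume that $a$ is not interior to the convex hull of $R$.

By Proposition 3.7, $R$ contains every petal except that of $a$. The four long tips of $P$ contain all its other vertices in the interior of their convex hull. So the petal of $a$ has a long spike. The guard tips contain all near vertices in the interior of their convex hull. So $a$ is the tip of that long spike.

The triangles on the two edges at $a$ have distinct apexes, namely the endpoints of $R'$. Choose an edge whose apex $q'$ is not $b$, and let $p'$ be the point one quarter of the way from its base to $a$.

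Each of the two guards has an edge parallel to the spike vector. These edges pass on opposite sides of $p'$, within distance $5$, and extend for at least $L/2$ in both directions. By $(**)$ and $L\ge C/\gamma$, the ray from $p'$ in direction $q'-b$ meets one of them, at a point $p\in R$. Then $(p,b)$ and $(p',q')$ collide, a contradiction. $\Box$

Levels can be read from angles around any vertex.

**Proposition 3.9.** *Let $v$ be a vertex of $P$, and let $\psi$ be a continuous argument of $p-v$ on $P\setminus\{v\}$. Then*
$$\psi(p)-\tfrac\pi2\min(\ell(p),\ell(v))$$
*has oscillation $O(r)$. The same holds for $Q$.*

*Proof.* There are $O(r)$ edges outside the strands. On each, $\ell$ is constant and $\psi$ has oscillation at most $\pi$. It remains to bound the contribution of each strand by $O(1)$.

Apart from $O(1)$ edges, a strand consists of two possibly empty subpaths. On the outer one, $\ell(p)\le\ell(v)$ and $|p|\ge2|v|$. There $\psi$ follows the polar angle of $p$ up to bounded error, and that angle grows by $\pi/2$ per level. On the inner one, $\ell(p)\ge\ell(v)$ and $|p|\le|v|/2$. There the minimum is constant and $\psi$ has oscillation less than $\pi$. $\Box$

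**Proposition 3.10.** *Every rung satisfies $|\ell(p)-\ell(q)|<D/4$.*

*Proof.* By Proposition 3.8 and symmetry, assume that $P$ contains no large fan. Choose a vertex $p^*$ on a deep bridge of $P$ and a vertex $q^*$ joined to it. The rungs with $p\ne p^*$ and $q\ne q^*$ form an open arc $I$.

On $I$, the vectors $p-p^*$ and $q-q^*$ never point in opposite directions, by $(*)$. The difference of their continuous arguments therefore has oscillation at most $2\pi$. By Proposition 3.9,
$$H(p,q)=\ell(p)-\min(\ell(q),\ell(q^*))$$
has oscillation $O(r)$ on $I$.

The fan of $q^*$ is not large, so it misses both the points of level $0$ and the other deep bridge. Thus $I$ contains a rung with $\ell(p)=0$, where $H\le0$, and a rung $(p_1,q_1)$ with $\ell(p_1)=3D$, where $H\ge0$. It follows that $|H|=O(r)$ on $I$. In particular,
$$\ell(q_1),\ \ell(q^*)\ \ge\ 3D-O(r),$$
and hence $|\ell(p)-\ell(q)|=O(r)$ on $I$.

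The point $q_1$ has level greater than $10$ and is joined to $p_1\ne p^*$. By Proposition 3.7, the fan of $p^*$ is not large either. So both ends of every rung outside $I$ have level $3D-O(r)$. Since $D=Cr$, the claim follows for large $C$. $\Box$

Call a rung **low** if one of its ends has level $0$. We can now recover the pairing that a teacher would have supplied.

**Proposition 3.11.** *The low rungs fall into $r$ consecutive blocks, and those in block $s$ have both ends in petal $s$. Within a block neither end crosses a bridge. Between consecutive blocks each end crosses exactly one.*

*Proof.* Call a rung *high* if one of its ends lies on a bridge. By Proposition 3.10, both ends of a low rung have level below $D/4$, and both ends of a high rung have level above $3D/4$. The low and high rungs thus form disjoint nonempty closed sets.

Put two low rungs in the same block if an arc without high rungs connects them. There are finitely many blocks, and neither end changes petal within a block.

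In the gap between consecutive blocks, the level of each end rises from below $D/4$ to above $3D/4$ and returns. Along a petal the level first decreases, then stays at $0$, then increases. So each end crosses a bridge in the gap. It cannot cross two, since it would pass through level $0$ between them. Hence there are $r$ blocks, and the petal numbers of the two ends differ by a constant modulo $r$.

The maximum level of an end during a gap is the level of the bridge it crosses. By Proposition 3.10, the two ends therefore cross deep bridges in the same gaps. The only cyclic shift that preserves $\{r-1,r\}$ is zero. $\Box$

### 3.5 An assignment from a tiling

**Proposition 3.12.** *Every vertex joined to $X_i$ is a foot of variable $i$. Every vertex joined to $Y_j$ is a foot of $C_j$.*

*Proof.* Let $\Gamma$ be the arc of rungs from the beginning of block $1$ to the end of block $m+n$. Both ends have level at most $D$ on $\Gamma$, so they have norm at least $2^{-D-O(1)}$. By Proposition 3.10 there is a rung $(p^*,q^*)$ with both levels above $2D$, and so with both norms below $2^{-2D}$. On $\Gamma$, subtracting $p^*$ from $p$, or $q^*$ from $q$, changes the direction by less than $1^\circ$.

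Choose continuous polar angles $\varphi$ on the parts of $P$ and $Q$ from petal $1$ to petal $m+n$. They can be chosen to agree on all shared edges, because the sites are convex and avoid the origin. Applying $(*)$ with $(p^*,q^*)$ along the connected set $\Gamma$ gives an integer $k$ such that
$$|\varphi(p)-\varphi(q)-360^\circ k|<182^\circ\qquad\text{on }\Gamma .$$

Consider the vertices of the petal of variable $i$, moving from $X_i$ toward either bridge. Their polar angles increase. To within $1^\circ$, they exceed $\varphi(X_i)$ by $150^\circ$ at the feet and by $188^\circ$ at the next vertices, which lie near $(8,-16)$. In the petal of $C_j$, the corresponding excesses over $\varphi(Y_j)$ are $150^\circ$ and $259^\circ$.

Rungs ending at these tips are low, so their other ends lie in the same petal by Proposition 3.11. Thus $\varphi(p)-\varphi(q)$ is positive on a rung ending at $X_i$ and negative on a rung ending at $Y_j$. This forces $k=0$. The bound of $182^\circ$ now excludes every vertex of the petal except its feet. $\Box$

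*Proof of Theorem 3.2.* An interleaving is a certificate that can be checked in polynomial time by comparing its triangles in pairs. So the problem is in NP. By Proposition 3.6, it remains to show that a tiling of $P$ and $Q$ yields a satisfying assignment of $\Phi$.

For each variable $i$, choose an edge $E_i$ of $Q$ at $X_i$. By Proposition 3.12, the apex of its triangle is a foot $x_i^{\sigma_i}$. Assign the value $\sigma_i$ to variable $i$.

Consider a clause $C_j$. Its tip is joined to a foot $y=y_j^i$, for some variable $i$ of $C_j$. Put $x=x_i^{\sigma_i}$, and suppose that the literal of variable $i$ in $C_j$ is false.

By Proposition 3.5, $\det(q-y,Y_j-x)$ is positive at $q=X_i$. It is negative at the other end of $E_i$, where $q-y$ is close to $(-4,-4)$ and $Y_j-x$ is close to $(-4,4)$. So it vanishes at some $q\in E_i$. Both vectors have first coordinate close to $-4$, so they are positive multiples of each other. By $(*)$, the rungs $(x,q)$ and $(Y_j,y)$ collide, a contradiction. Hence every clause is satisfied. $\Box$

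**Remark 3.13.** Allowing extra vertices changes the problem completely, since two always suffice [8]. The least number needed is therefore $0$, $1$ or $2$, and Theorem 3.2 shows that it is NP-hard to compute.

## 4 Conclusions

We have shown that joining two parallel polygons by an embedded band of triangles on their own vertices is NP-complete. Together with [4], this measures the value of the pairing in a demonstration. With it, the learner's problem takes quadratic time. Without it, there is no polynomial algorithm unless P = NP, even for polygons that share most of their edges.

Our coordinates have polynomially many bits but span exponentially different scales, so the proof does not establish hardness on a grid of polynomial size. It also leaves open the questions of [4] about the number of extra vertices needed when a prescribed pairing must be respected.
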